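# Remote Inference Through Noisy Logic: A Two-Thirds Law for Clocked Two-Input Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ma, and Tafazolli bound the task information that can cross a receiver with $m$ noisy gates per sample and depth $d$, and leave matching achievability open. We determine how far their bound can be improved at low noise. As in their model, gate outputs flip independently with probability $\delta$, fan-out is unrestricted, and the maps into and out of the circuit are reliable. A serial cut argument lowers the supply to $(m/d)(1-h_2(\delta))$. We attain this value up to a factor that tends to one as $\delta\to0$, uniformly in $d$. Our main result identifies the remaining loss for clocked circuits, in which each layer reads only the preceding one. For two-input gates and $d\ge\delta^{-1/3}$, the optimal supply is $(m/d)(1-\delta^{2/3+o(1)})$. For gates with three or more inputs, it is $(m/d)(1-\delta^{1+o(1)})$ at every depth. In both cases the converse and the construction give losses that agree up to a power of $\log(1/\delta)$. Deep clocked two-input logic therefore loses polynomially more than the entropy of its noise.

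## I. Introduction

A receiver built from noisy gates must spend some of them on repairing the errors of the others. Liu, Ma, and Tafazolli [1] study this cost in remote inference. They compare the demand of the task, the indirect rate–distortion function $R_{X|Y}(D)$, with the information that the channel and the receiver can supply. Suppose that each sample is allotted $n$ uses of a channel of capacity $C_{\rm ch}$ and $m$ gates of fan-in $K$ and flip probability $\delta$. If every input–output path contains at least $d$ gates, their Theorem V.3 gives

$$R_{X|Y}(D)\le\min\Big\{nC_{\rm ch},\ m\big(1-h_2(\delta)\big),\ m\big(K(1-2\delta)^2\big)^{d}\Big\}.\tag{1}$$

They regard this bound as conservative and leave a matching achievability theorem open.

*The unresolved regime.* At low noise the last term of (1) is inactive, so the bound depends on neither depth nor fan-in. The constructions of [1] do not show whether this is correct. They decode and re-encode between stages using reliable logic that is not charged to the budget.

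*Setting and questions.* We keep the receiver model behind (1) and ask two questions. Can the serial cut bound be approached when all intermediate decoding is noisy and charged? If so, is the remaining loss of order $h_2(\delta)$, as a count of channel capacities suggests? The first answer is yes. For deep clocked circuits of two-input gates, the second is no.

*Scope.* Our constructions and our main converse require $\delta$ to be below an absolute constant, which we do not optimize. The constructions are clocked, so they are also admissible in the general model of [1]. The main converse is proved only for clocked circuits, which model the synchronous pipelines discussed in [1, Sec. V-B]. Different layers may use different gates and wiring.

### A. Related Work and Positioning

*Noisy circuits.* Von Neumann [2] made noisy gates reliable by replication and voting. We apply his method to a vanishing fraction of the gates. Evans and Schulman [3] proved the decay bound behind the last term of (1), which we do not use.

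*Memories from unreliable components.* Taylor [4] and Kuznetsov [5] showed that noisy registers and gates can store information at a positive rate, and [6] gives a construction from expanders. The closest converse is due to Varshney [7], with a correction in [8, App. E]. It counts the gates needed to dissipate the entropy of the noise and yields a loss of order $h_2(\delta)$. These works charge registers and correcting gates separately, so their capacity differs from ours. In a clocked circuit the gates that hold the data may also compute, and counting the additional gates does not suffice for a converse.

*Cascades and low-overhead fault tolerance.* Niesen, Fragouli, and Tuninetti [9] study cascades whose noiseless relays process blocks of bounded length. In quantum fault tolerance, Gottesman [10] pairs a high-rate memory with a small processor, a division that we borrow. Gay and Granha Jeronimo [11] obtain overhead $1+\epsilon$ against a fraction $\epsilon^{O(1)}$ of adversarial faults, with a large exponent and free noiseless classical computation. We determine the exact exponent in a classical model where all intermediate computation is noisy.

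*Borrowed tools.* Our starting point is the familiar fact that reversible two-bit gates are affine; see [12]. The Fourier–Hölder step in Lemma IV.3 follows the method of Halász [13]. The outer code and its analysis follow Sipser and Spielman [14].

### B. Contributions

Write $\Lambda=\log_2(1/\delta)$. For clocked circuits of depth $d$, the compute supply has the form $(m/d)\,C_d(K,\delta)$ (Proposition III.2). We estimate $C_d$ as follows, for small $\delta$ and absolute constants $c,a>0$.

*Two-input gates.* For every $d$,

$$c\min\{d\delta\Lambda,\ \delta^{2/3}\Lambda^{1/3}\}\ \le\ 1-C_d(2,\delta)\ \le\ \min\{2d\delta\Lambda,\ \delta^{2/3}\Lambda^{a}\}.\tag{2}$$

Up to depth $\delta^{-1/3}\Lambda^{-2/3}$, plain copying is thus optimal within a constant factor in the loss. At greater depths the loss stays at $\delta^{2/3}$, up to logarithmic factors.

*Larger gates.* For every $d$ and every $K\ge3$,

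$$\delta\Lambda\ \le\ 1-C_d(K,\delta)\ \le\ \delta\Lambda^{a}.\tag{3}$$

*Consequence for the bound of [1].* In the general model, the compute term of (1) can be divided by $d$. For small $\delta$ it cannot be reduced by a further relative amount exceeding $\delta^{2/3}\Lambda^a$, or $\delta\Lambda^a$ when $K\ge3$.

### C. Outline

Section II fixes the model and Section III gives the baseline bounds. Section IV proves the two-input converse, and Section V gives the constructions. Section VI states the consequences for distortion. The appendix supplies the outer code.

## II. Model and Clocked Supply

### A. Notation and Conventions

Logarithms are binary and $h_2$ is the binary entropy function. Binary vectors are added over $\mathbb F_2$, and $|x|$ denotes Hamming weight. "Small $\delta$" means that $\delta$ is below an absolute constant. All implied constants are absolute.

### B. Task and Channel

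The pairs $(X_t,Y_t)$, $1\le t\le T$, are i.i.d. on finite alphabets, and the distortion measure is bounded. An encoder observes $Y^T$ and uses a discrete memoryless channel $nT$ times. The receiver outputs $\hat X^T$. A level $D$ is *achievable* if some sequence of schemes has limiting average distortion at most $D$. The demand $R_{X|Y}(D)$ is the minimum of $I(Y;\hat X)$ over test channels $P_{\hat X|Y}$ with expected distortion at most $D$.

### C. Receiver Architectures

**Definition II.1 (Noisy-logic receiver).** A *noisy circuit* is an acyclic circuit whose gates compute arbitrary Boolean functions of at most $K$ wires. Each gate output is flipped independently with probability $\delta$. Fan-out is unrestricted, and all readers of a wire see the same value. The circuit has *depth at least $d$* if every path from an input to an output gate contains at least $d$ gates.

A receiver consists of a reliable front end that maps the channel output to the circuit input $Z_0$, a noisy circuit of at most $mT$ gates, and a reliable read-out that maps the output gates to $\hat X^T$.

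**Definition II.2 (Clocked supply).** A circuit is *clocked of depth $d$* if its gates form layers $1,\dots,d$, layer $j$ reads only layer $j-1$, and the output is layer $d$. Layer $0$ is the input. Let $Z_j$ be the value of layer $j$ and let $w_j$ be its width. Define

$$C_d(K,\delta)=\sup\frac{d\,I(Z_0;Z_d)}{w_1+\dots+w_d},$$

where the supremum is over all such circuits and all distributions of $Z_0$.

Definition II.1 is the model of [1, Theorem V.3]. That theorem also allows at most $mT$ input bits. This costs nothing for clocked circuits, because the front end can evaluate the functions of the first layer.

## III. Baseline Bounds

We first record the serial cut bound and the operational meaning of $C_d$. Both are routine.

**Proposition III.1 (Serial cuts).** If a noisy circuit has $N$ gates and depth at least $d$, the mutual information between its input and output is at most $(N/d)(1-h_2(\delta))$. In particular, $C_d(K,\delta)\le1-h_2(\delta)$.

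*Proof.* Let $V_j$ be the set of gates at distance exactly $j$ from the inputs. The sets $V_1,\dots,V_d$ are disjoint, and each meets every input–output path. Choose one with $|V_j|\le N/d$, and condition on the flips of all other gates. The output is then a function of the values on $V_j$, whose entropy is at most $|V_j|$. Given also $Z_0$, these values are in bijection with the flips on $V_j$, so their conditional entropy is $|V_j|h_2(\delta)$. ∎

**Proposition III.2 (Supply and demand for clocked receivers).** For clocked receivers of depth $d$, the condition

$$R_{X|Y}(D)\le\min\{nC_{\rm ch},\ (m/d)\,C_d(K,\delta)\}$$

is necessary for achieving $D$. With strict inequality it is sufficient.

*Proof.* A scheme of distortion $D$ has $I(Y^T;\hat X^T)\ge TR_{X|Y}(D)$ [1, Lemma III.4]. Data processing bounds this information by $nTC_{\rm ch}$ and by $I(Z_0;Z_d)\le mTC_d/d$.

For sufficiency, choose a rate $R$ strictly between the two sides. Choose a clocked circuit of some size $N$ and an input law with $I(Z_0;Z_d)/N>R/m$. Then $\lfloor mT/N\rfloor$ disjoint copies of the circuit form a memoryless channel that supports $R$ bits per sample. Send a rate-$R$ remote source description through the physical channel. The front end decodes it and encodes it for the copies, and the read-out decodes it again. Both error probabilities vanish, and the distortion is bounded. ∎

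## IV. A Converse Beyond Cuts for Two-Input Gates

This section proves the lower bound in (2).

**Theorem IV.1 (Two-input converse).** There is an absolute constant $c>0$ such that, for small $\delta$ and every $d$,

$$1-C_d(2,\delta)\ge c\min\{d\delta\Lambda,\ \delta^{2/3}\Lambda^{1/3}\}.$$

*Interpretation.* Suppose that a layer has a fraction $\rho$ of spare wires. Nearly all its nonaffine gates must then be governed by about a fraction $\rho$ of control wires. A control that governs $b$ gates erases $b$ bits when it acts. Errors arrive at rate $\delta$, so using one such action per error needs $\rho\gtrsim\delta b$. The controls reach only a fraction $\rho b$ of the wires in each layer, so an error waits about $1/(\rho b)$ layers. Storing the waiting errors needs $\rho\gtrsim\delta/(\rho b)$. Together these suggest $\rho^3\gtrsim\delta^2$. The proof below assumes nothing about how the circuit corrects errors.

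### A. Nonaffine Gates in a Nearly Full Layer

A nonaffine two-input gate computes $\gamma\oplus(\ell\wedge\ell')$, where $\gamma$ is a constant and $\ell,\ell'$ are literals of distinct wires. We may designate $\ell$ as its *control*. The control *fires* when $\ell=0$, and the gate is then *cleared*: it computes the constant $\gamma$. Otherwise it computes the affine function $\gamma\oplus\ell'$. Let $b_\ell$ be the number of gates with control $\ell$, and let $q_\ell$ be the probability that $\ell$ fires.

**Lemma IV.2 (Few controls).** Let $\delta\le1/10$. Let $Z'$ and $Z$ be consecutive layers of widths $w'$ and $w$, with $H(Z')\ge w'-r'$ and $H(Z)\ge w-r$. Controls can be designated for all but at most $40r$ nonaffine gates of $Z$ so that at most $128r'$ literals are used and

$$\sum_\ell b_\ell q_\ell\le2r+128r'.$$

*Proof.* Take a maximal family of disjoint pairs of wires of $Z'$, each with joint entropy at most $2-1/32$. By subadditivity there are at most $32r'$ pairs. Their union $S$ therefore has at most $64r'$ wires. Give every nonaffine gate that reads $S$ a control on a wire of $S$.

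Any other nonaffine gate reads a pair of entropy greater than $2-1/32$. By Pinsker's inequality this pair is within total variation $1/8$ of uniform. The conjunction therefore equals $1$ with probability at most $3/8$, and with probability at most $0.4$ after the flip. The gate has entropy at most $h_2(0.4)<1-1/40$. By subadditivity there are at most $40r$ such gates.

Given the values on $S$, a cleared gate has entropy $h_2(\delta)\le1/2$. Hence

$$w-r\le H(Z)\le|S|+w-\tfrac12\sum_\ell b_\ell q_\ell.\qquad∎$$

### B. Sparse Noise Through Invertible Maps

The next lemma shows that sparse vectors from different layers rarely cancel, whatever bases they are expressed in.

**Lemma IV.3 (Sparse solutions).** Let $Q_1,\dots,Q_\tau$ be invertible $k'\times k'$ binary matrices. Let $V\subseteq\mathbb F_2^{k'}$ be a subspace of dimension $\kappa$, let $y\in\mathbb F_2^{k'}$, and let $0<\lambda<1$. Then

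$$\sum_{u:\ \sum_sQ_su_s\in y+V}\lambda^{|u|}\le\exp\big(\tau\lambda\kappa+\tau^2\lambda^2k'/2\big),$$

where $u=(u_1,\dots,u_\tau)$.

*Proof.* Let $\chi$ be uniform on $V^\perp$, and put $\chi_s=Q_s^{\top}\chi$. The indicator of the constraint is $\mathbb E(-1)^{\langle\chi,\,y+\sum_sQ_su_s\rangle}$. Summing over $u$, dropping signs, and applying Hölder's inequality bounds the left side by

$$\mathbb E\prod_s(1+\lambda)^{k'-|\chi_s|}(1-\lambda)^{|\chi_s|}\ \le\ \prod_s\Big(\mathbb E\,e^{\tau\lambda(k'-2|\chi_s|)}\Big)^{1/\tau}.$$

Each $\chi_s$ is uniform on a subspace of dimension $k'-\kappa$, so some $k'-\kappa$ of its coordinates are independent fair bits. Each expectation on the right is therefore at most $e^{\tau\lambda\kappa}\cosh(\tau\lambda)^{k'-\kappa}$. Now use $\cosh x\le e^{x^2/2}$. ∎

### C. Proof of Theorem IV.1

Fix a clocked two-input circuit and an input law with $k=I(Z_0;Z_d)>0$. Write $\sum_jw_j=(1+\rho)kd$. It suffices to bound $\rho$ from below by a constant multiple of the stated minimum. Proposition III.1 gives $\rho\ge h_2(\delta)\ge\delta\Lambda$, which settles $d=1$. We may therefore assume

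$$d\ge2,\qquad \delta\le\rho\le\delta^{2/3}\Lambda^{1/3}.$$

*(Choosing a window.)* Put $r_j=w_j-k$ for $j\ge1$. Data processing gives $I(Z_i;Z_j)\ge k$ for $i<j$. Thus

$$H(Z_j)\ge w_j-r_j,\qquad H(Z_j\mid Z_i)\le r_j.\tag{4}$$

The numbers $r_j$ are nonnegative and sum to $\rho kd$. Set

$$\tau=\min\big\{\lfloor d/2\rfloor,\ \lfloor10^{-9}\delta^{-1/3}\Lambda^{-2/3}\rfloor\big\},\qquad B=10^5\rho/\delta.$$

Both are at least $1$ for small $\delta$. As $j$ ranges over $\tau+1,\dots,d$, the average of $r_j+\tau^{-1}\sum_{s=j-\tau}^jr_s$ is at most $6\rho k$. Choose $j$ at which it is at most $6\rho k$, and renumber the layers $j-\tau,\dots,j$ as $0,\dots,\tau$. Then (4) holds throughout this window, and

$$r_\tau\le6\rho k,\qquad \bar r:=\sum_{s=0}^\tau r_s\le6\tau\rho k.$$

*(Light and heavy controls.)* Apply Lemma IV.2 to each of the layers $1,\dots,\tau$. Call a control *heavy* if $b_\ell>B$. Let $F$ be the set of nonaffine gates in these layers that have no heavy control. Let $A$ record which heavy controls fire, and let $\Phi$ be the set of gates that they clear. The set $F$ is fixed, while $\Phi$ is a function of $A$.

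The lemma and the choice of $\tau$ give

$$|F|\le168B\bar r\le k/4,\qquad \mathbb E|\Phi|\le130\bar r\le\delta^{1/3}k.\tag{5}$$

There are at most $128\bar r$ heavy controls, and their firing probabilities sum to at most $130\bar r/B$. Cross-entropy with a Bernoulli$(\delta)$ variable gives $h_2(q)\le q\Lambda+2\delta$. For small $\delta$, therefore,

$$H(A)\le130\bar r\Lambda/B+256\bar r\delta\le\tau k\delta\Lambda/100.\tag{6}$$

*(Linearization.)* Let $N_s$ be the vector of flips in layer $s$. Replace each gate with a heavy control by the affine function that it computes when the control does not fire. Replace each gate of $F$ by zero. This defines fixed matrices $M_s$ and vectors $\gamma_s$ for which the actual values satisfy

$$Z_s=M_sZ_{s-1}+\gamma_s+N_s+G_s,$$

where the random vector $G_s$ is supported on gates of $F\cup\Phi$. Put $P_s=M_\tau\cdots M_{s+1}$, with $P_\tau$ the identity. Let $U$ be the span, over all $s$, of the columns of $P_s$ indexed by gates of $F$ in layer $s$. Define $V_A$ in the same way from $\Phi$. Then $\dim U\le|F|$, $\dim V_A\le|\Phi|$, and

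$$Z_\tau\in P_0Z_0+\sum_{s=1}^\tau P_s(\gamma_s+N_s)+U+V_A.\tag{7}$$

Let $k'$ be the rank of $P_0$ modulo $U$. The flips $N=(N_1,\dots,N_\tau)$ are independent of $Z_0$, so (7) gives

$$k\le I(Z_0;Z_\tau)\le H(Z_\tau\mid N)\le H(A)+k'+|F|+\mathbb E|\Phi|.$$

By (5) and (6), $k'\ge k/2$ for small $\delta$.

Choose a linear map $\pi$ to $\mathbb F_2^{k'}$ that vanishes on $U$ and makes $\pi P_0$ surjective. Every $\pi P_s$ is then surjective, because the image of $P_s$ contains that of $P_0$. For each $s\ge1$, choose $k'$ columns of $\pi P_s$ that form an invertible matrix $Q_s$. Let $N'=(N'_1,\dots,N'_\tau)$ be the flips of the corresponding $\tau k'$ gates, and let $N''$ be the other flips in the window. These choices are deterministic. Hence $N'$ consists of independent Bernoulli$(\delta)$ bits and is independent of $(Z_0,N'')$.

*(The noise remains visible.)* By (7), the variables $(Z_0,N'',Z_\tau,A)$ determine $\sum_sQ_sN'_s$ modulo $\pi V_A$. Any random vector $u$ in a finite set $\Omega$ satisfies the Gibbs inequality

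$$H(u)\le\mathbb E|u|\,\log(1/\lambda)+\log\sum_{x\in\Omega}\lambda^{|x|}.$$

Apply this conditionally with $\lambda=\delta^{9/10}$, and use Lemma IV.3 and (5):

$$\begin{aligned}H(N'\mid Z_0,N'',Z_\tau,A)&\le\tfrac9{10}\tau k'\delta\Lambda+(\log e)\big(\tau\lambda\,\mathbb E|\Phi|+\tau^2\lambda^2k'/2\big)\\&\le\tau k'\delta\big(\tfrac9{10}\Lambda+1\big).\end{aligned}$$

For the last step, the two terms in parentheses are at most $2\delta^{7/30}$ and $\delta^{7/15}$ times $\tau k'\delta$. Since $H(N'\mid Z_0,N'')\ge\tau k'\delta\Lambda$, we obtain, for small $\delta$,

$$I(N';Z_\tau,A\mid Z_0,N'')\ge\tau k'\delta(\Lambda/10-1)\ge\tau k\delta\Lambda/24.$$

On the other hand, (4) and (6) bound this information by

$$H(Z_\tau\mid Z_0)+H(A)\le6\rho k+\tau k\delta\Lambda/100.$$

Thus $\rho\ge\tau\delta\Lambda/200$. Substituting the value of $\tau$ proves the theorem. ∎

## V. Achievability With Noisy and Charged Control

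This section proves the upper bounds in (2) and (3).

**Theorem V.1 (Achievability at every depth).** There is an absolute constant $a$ such that, for small $\delta$ and every $d$,

$$C_d(2,\delta)\ge1-\delta^{2/3}\Lambda^a,\qquad C_d(3,\delta)\ge1-\delta\Lambda^a.$$

We first reduce the theorem to building a finite memory with a polynomial lifetime. We then build one for each fan-in.

### A. Protecting a Small Part of the Circuit

A *hybrid circuit* is a clocked circuit whose inputs and gates are declared *protected* or *exposed*. An exposed gate is *plain* if all its inputs are exposed. Gates that are not plain have at most two inputs. Gates are *faulty* independently, with probability at most $\delta^{20}$ if protected and at most $\sigma\delta$ if exposed. A faulty gate outputs an arbitrary bit, seen identically by all its readers.

**Lemma V.2 (Cost of protection).** There is an absolute constant $\sigma$ with the following property for small $\delta$. Suppose that a hybrid circuit of fan-in $K\ge2$ has at most $w$ plain gates and $w'$ other gates per layer. Then it is simulated by a clocked noisy circuit of fan-in $K$, at least the same depth, and width at most $w+\sigma w'$.

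*Proof.* Represent an exposed value by one wire, and a protected value by the majority of $41$ wires. Implement a plain gate by itself. For every wire representing another gate, use a private two-input subcircuit that takes the required majorities and applies the gate's function. Pad all these implementations with copy gates to a common constant depth. Let $\sigma$ bound the number of noisy gates used for one hybrid gate.

Declare an exposed gate faulty if its implementation contains a flip. Declare a protected gate faulty if at least $21$ of its subcircuits contain one. The latter has probability at most $2^{41}(\sigma\delta)^{21}\le\delta^{20}$. Different hybrid gates use disjoint sets of noisy gates, which gives independence. ∎

**Definition V.3 (Block).** A *block with $k$ cells and overhead $w'$* is a hybrid circuit with $k$ plain gates and at most $w'$ other gates per layer, where $k+w'\le\delta^{-1}$. It runs in rounds of a fixed length at most $\delta^{-1}$ and has the following properties.

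1. An encoder maps $k$ data bits to the initial layer. A decoder maps the last layer of a round to $k$ bits. Both are noiseless two-input circuits of size at most $\delta^{-2}$.
2. There is an event of probability at least $1-\delta^5$, depending only on which gates are faulty, on which the decoder returns the data after every round in the first $\delta^{-10}$ layers. This holds for all data, and also when the initial layer is delivered by gates that may be faulty.

**Lemma V.4 (From blocks to arbitrary depth).** Let $\delta$ be small. If a block of fan-in $K$ with $k$ cells and overhead $w'$ exists, then for every $d$,

$$C_d(K,\delta)\ge1-64\delta-\sigma(w'+1)/k.$$

The proof is in the appendix.

### B. Reading Syndromes in Place

Put $t=\lceil\Lambda\rceil$. Both blocks consist of exposed *cells*, a protected *controller*, and *ports*. A port is an exposed gate that copies a controller bit. Cells read only cells and ports, so they are plain. A cell with no specified action copies its previous value.

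We use the following standard property of BCH codes. For any length $N$ and any $u$, there is a binary matrix with $O(u\log N)$ rows such that the support of a vector of weight at most $u$ can be computed from its syndrome in time polynomial in $u$ and $\log N$. See [15] for decoding from the syndrome and [16] for deterministic root finding in characteristic two. For $N\le\delta^{-2}$ and $u=O(t)$, this gives decoding circuits of size $\Lambda^{O(1)}$.

The controller reads a parity of a set of cells as follows. Arrange the cells in a balanced binary tree. Working upward from the leaves, let each parent add its left child and then its right child to itself. The controller copies the root, and the additions are undone in reverse order. This takes $O(\Lambda)$ layers and no additional cells.

At any time during this procedure, a cell's original value is its current value plus the current values of the children already added to it. A fault in one cell therefore changes the final contents in at most two places, that cell and its parent. A *read* obtains all the parities of a syndrome in turn. Without faults it is exact and leaves the cells unchanged.

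We also use a simple tail bound. Among at most $1/(\sigma\delta)$ exposed gates,

$$\Pr[\text{more than }t\text{ are faulty}]\le1/t!\le\delta^{20}\tag{8}$$

for small $\delta$.

### C. The Two-Input Block

**Proposition V.5.** For small $\delta$ there is a two-input block with $b^3$ cells and overhead $b\Lambda^{O(1)}$, where $b=\delta^{-1/3}/\Lambda^{O(1)}$.

*Proof.* *(Layout.)* Let $b\le1/\delta$ be an odd integer, to be chosen below. Arrange the cells in $b^2$ rows and $b$ columns. Divide the rows into $b$ *slabs* of $b$ consecutive rows. A *segment* is the intersection of a slab and a column. The encoder places the data in the cells unchanged.

The error of a column is its difference from its data. It is uniquely a sum of unit vectors and segment indicators with fewer than $b/2$ unit vectors in each segment. Call these terms *wrong cells* and *inverted segments*, or collectively *defects*.

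Let $\nabla e=(e_1,e_1+e_2,e_2+e_3,\dots)$. This map is invertible, and it sends each defect to a vector of weight at most two. Let $\mathsf H$ be the product of a BCH matrix for $8t+2$ errors and $\nabla$. If $e$ has at most $4t+1$ defects, then $\mathsf He$ yields the support of $\nabla e$. From this support, any specified bit of $e$ and the defects in any specified segment can be computed in time $\Lambda^{O(1)}$.

The controller permanently stores the $\mathsf H$-syndrome of the data of each column. Reading all columns in parallel then gives it the syndromes of their errors.

*(Writing a row.)* For a row $i$ of a slab and $v,v'\in\mathbb F_2^b$, the operation $\mathrm{Wr}(i,v,v')$ applies three steps to every cell $x_{i'j}$ of that slab:

$$x_{i'j}\leftarrow x_{i'j}\oplus v_j,\qquad x_{i'j}\leftarrow x_{i'j}\wedge s_{i'},\qquad x_{i'j}\leftarrow x_{i'j}\oplus v'_j.$$

Here $s_{i'}=1$ exactly when $i'\ne i$. The bits $s_{i'}$ come from $b$ row ports, and the bits $v_j,v'_j$ come from $b$ column ports. Every gate has two inputs. Without faults, row $i$ becomes $v'$, and $v+v'$ is added to every other row of the slab.

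*(A round.)* A round for slab $g$ has four parts.

1. Read and decode all columns. Select a row $i$ of $g$ that is reported to contain a wrong cell, or the first row of $g$ if there is none.
2. Apply $\mathrm{Wr}(i,0,0)$.
3. Read and decode again. Let $v'_j$ be the reported error bit in row $i$ of column $j$. Let $u_j$ indicate whether the segment of column $j$ in $g$ is reported to be inverted.
4. Apply $\mathrm{Wr}(i,v'+u,v')$.

If a syndrome cannot be decoded, the column makes an arbitrary report. One decoder per column, a selection tree for $i$, and one comparison per row port give overhead $b\Lambda^{O(1)}$ and round length $\Lambda^{O(1)}$.

A *service* consists of $4t+1$ consecutive rounds for one slab, and the slabs are served cyclically. Pad the rounds so that a service has $\theta=\Lambda^{O(1)}$ layers, with $\theta$ independent of $b$. Choose $b$ to be the largest odd integer with $20b^3\theta\sigma\delta\le1$. Then $b>16t$ for small $\delta$.

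*(The good event.)* Charge a fault to column $j$ if it is in a cell of that column, in its column port, or in any row port. Charge a fault to slab $g$ if any of the following holds:

- it occurs anywhere during a service of $g$;
- it is in a cell of $g$;
- it is in a cell whose parent in the current read tree lies in $g$.

Faults in the initial layer count as part of the first round.

In $b+1$ consecutive services, at most $4b^3\theta$ exposed gates can be charged to a given column. At most $14b^3\theta$ can be charged to a given slab, because a cell has at most two children and the slab is served at most twice.

Let $\mathcal G$ be the event that, in the first $\delta^{-10}$ layers, no protected gate is faulty and no column or slab is charged more than $t$ faults in any $b+1$ consecutive services. By (8) and a union bound, $\Pr[\mathcal G]\ge1-\delta^5$. Assume $\mathcal G$ from now on.

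*(Effect of one round.)* Suppose that column $j$ begins a round for slab $g$ with at most $4t$ defects.

(a) Suppose no fault in the round is charged to column $j$. After part 2, the column has at most $4t+1$ defects and its cell in row $i$ is zero. The second read is exact, so $v'_j$ is the true data bit for that cell. Part 4 restores this bit and removes any inversion of the segment. No other defect changes. This holds whichever row was selected.

(b) Suppose $f\ge1$ faults in the round are charged to column $j$. Regardless of the reports, the column changes by a sum of terms from the following list:

- the indicator of its segment in $g$;
- its cell in row $i$;
- its cell in the row of a faulty row port;
- a faulty cell, or that cell's parent.

The list has at most $2f+2\le4f$ terms. Since $f\le t$ and $8t<b/2$, every new defect is on this list.

*(The invariant.)* Call a slab *clean* if its cells equal their data. We prove two claims together by induction on time.

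(I) After every round, each column has at most $4t$ defects.

(II) Every service contains a round after which its slab is clean.

By (II) for the completed services, each slab has been clean at some time in the last $b+1$ services, counting the current one. At the start we regard all slabs as clean before the initial faults. Every present defect was therefore created within these services. By (a) and (b), at most $4t$ were created in any column. This proves (I).

For (II), call a row *bad* if it contains a wrong cell. By (a) and (b), each new bad row of $g$ can be attributed to a fault charged to $g$, with at most three rows per fault. Thus at most $3t$ bad rows are created between the time $g$ was clean in its previous service, or the start, and the end of its current service.

At least $3t+1$ rounds of the current service have no fault at all. In such a round all reports are exact. If there is a bad row, one is selected and repaired, by (a). Hence some fault-free round begins with no bad row in $g$. That round removes all inversions in $g$ and leaves it clean. This proves (II).

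By (I), the cells and the stored syndromes determine the data after every round. The encoder and decoder have size $b^3\Lambda^{O(1)}\le\delta^{-2}$. ∎

### D. The Three-Input Block

A three-input gate can move data under external control without erasing it. One port can then govern all the cells.

**Proposition V.6.** For small $\delta$ there is a three-input block with $\delta^{-1}/\Lambda^{O(1)}$ cells and overhead $\Lambda^{O(1)}$.

*Proof.* Index $k=2^\mu$ cells by $\mathbb F_2^\mu$. The controller stores a BCH syndrome of the data that corrects $3t$ errors. It also stores an offset $o$, meaning that cell $p$ holds data bit $p+o$, possibly in error.

We use a barrel shifter. In a *shift step* for coordinate $i$, every cell $p$ takes the value of cell $p+e_i$ if the port equals $1$, and keeps its value otherwise. Here $e_i$ is the $i$th unit vector. The controller reads the actual value of the port and updates $o$. Thus $o$ remains exact even if the port is faulty. Without faults, $\mu$ shift steps reach any desired offset.

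In a round, shift to offset $0$, read, and decode. If an error is reported at position $p$, shift to offset $p$ and add a port with value $1$ to cell $0$. If none is reported, run the same steps with the port set to $0$. A fault-free round that begins with at most $3t$ errors creates no error and removes one, if there is any. A round with $f\ge1$ faults creates at most $2f+1\le3f$ errors.

Group the rounds into services of $4t+1$ rounds and $\theta=\Lambda^{O(1)}$ layers. Let $k$ be the largest power of two with $6k\theta\sigma\delta\le1$. By (8), with probability at least $1-\delta^5$, the first $\delta^{-10}$ layers contain no protected fault and at most $t$ faults in any two consecutive services.

On this event, suppose that there were no errors at some time in the previous service, or at the start. At most $3t$ errors are created from then until the end of the current service, which has at least $3t+1$ fault-free rounds. So there are again no errors after some round of the current service. By induction, there are at most $3t$ errors after every round. The decoder undoes the offset and corrects them, using $k\Lambda^{O(1)}$ gates. ∎

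*Proof of Theorem V.1.* Apply Lemma V.4 to Propositions V.5 and V.6. The ratios $(w'+1)/k$ are $\delta^{2/3}\Lambda^{O(1)}$ and $\delta\Lambda^{O(1)}$, respectively. ∎

## VI. Distortion Consequences and an Example

**Corollary VI.1 (Two-thirds law).** The bounds (2) and (3) hold for small $\delta$ and every $d$.

*Proof.* The lower bounds are Theorem IV.1 and Proposition III.1. A chain of $d$ copy gates adds noise of entropy at most $dh_2(\delta)\le2d\delta\Lambda$. The other upper bounds follow from Theorem V.1 and the monotonicity of $C_d$ in $K$. ∎

**Corollary VI.2 (Extent of the improvement to (1)).** Let $\delta$ be small, and allow all noisy-logic receivers of depth at least $d$, clocked or not. Every achievable $D$ satisfies

$$R_{X|Y}(D)\le\min\{nC_{\rm ch},\ (m/d)(1-h_2(\delta))\}.$$

Conversely, $D$ is achievable if

$$R_{X|Y}(D)<\min\{nC_{\rm ch},\ (m/d)(1-\epsilon_K)\},$$

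where $\epsilon_2=\delta^{2/3}\Lambda^a$ and $\epsilon_K=\delta\Lambda^a$ for $K\ge3$.

*Proof.* Use Proposition III.1 in the converse argument of Proposition III.2. For achievability, combine Proposition III.2 with Theorem V.1. ∎

**Example VI.3 (Binary source).** Let $X=Y$ be a fair bit with Hamming distortion. Fix $D<1/2$ and assume $nC_{\rm ch}>1-h_2(D)$. By Proposition III.2, the infimum of the gate budgets of clocked receivers of depth $d$ that achieve $D$ is

$$m^\star=\frac{d\,(1-h_2(D))}{C_d(K,\delta)}.$$

Noiseless gates would need $d(1-h_2(D))$. For $d\ge\delta^{-1/3}$, noise multiplies this budget by $1+\delta^{2/3+o(1)}$ when $K=2$, and by $1+\delta^{1+o(1)}$ when $K=3$. For small $\delta$ there is therefore an interval of budgets at which clocked three-input receivers achieve $D$ and no clocked two-input receiver does. Neither (1) nor the serial cut bound distinguishes these cases.

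## VII. Conclusion

At low noise, the compute supply of the noisy-logic receiver in [1] is $m/d$ to first order, uniformly in depth, with no protected logic between the front end and the read-out. For deep clocked receivers, the exponent of the remaining loss is $2/3$ with two-input gates and $1$ with larger gates. Cuts account for the first-order supply, but they miss the dominant loss of two-input logic.

The powers of $\log(1/\delta)$ in (2) and (3) remain undetermined. We also do not know whether the two-thirds converse holds for circuits that are not clocked.

## Appendix: Proof of Lemma V.4

*(The outer code.)* Let $r=\lceil1/\delta\rceil$, and let $J$ be a large multiple of $r$. There are $64$ partitions of $\{1,\dots,J\}$ into groups of size $r$ such that every set of size $u\le\delta^2J$ meets at least $60u$ groups.

To see this, choose the partitions independently at random and reveal the $64u$ placements of a fixed set one at a time. Each placement falls in a group already met with conditional probability at most $2ur/J$. The probability that some set has at least $4u$ such repetitions is at most

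$$\sum_{1\le u\le\delta^2J}(eJ/u)^u\,2^{64u}(2ur/J)^{4u}\le\sum_{u\ge1}\big(e\,2^{68}r^4\delta^6\big)^u<1$$

for small $\delta$.

The code consists of the words in $(\mathbb F_2^k)^J$ that sum to zero on every group. It holds at least $(1-64\delta)Jk$ bits. The *update* at position $v$ forms, for each of its $64$ groups, the sum of the other symbols in the group. It then takes the bitwise majority of these sums.

Suppose that a word differs from a codeword only on a set $S$ of size $u\le\delta^2J/2$. The update is correct at $v$ unless at least $32$ of its groups meet $S\setminus\{v\}$. Call such a position *threatened*.

Groups with at least two elements of $S$ account for at most $2(64u-60u)=8u$ incidences with $S$. Hence at most $u/4$ positions in $S$ are threatened. If $S'$ is any set of at most $u$ threatened positions outside $S$, expansion gives

$$60(u+|S'|)\le64u+32|S'|,$$

so $|S'|\le u/7$. It follows that at most $u/2$ positions are threatened in all. In particular, repeated noiseless updates recover the codeword.

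*(The circuit.)* Use $P=\lceil\delta^{-4}\rceil$ *banks*, each storing one codeword in $J$ blocks. Add $J$ *workstations*, shared by all banks. Time is divided into slots, and the banks are treated cyclically, one per slot.

In a slot, workstation $v$ copies the states of the at most $64r$ blocks of the current bank that share a group with $v$. It decodes them, computes the update, and encodes the result. Its last layer is the initial layer of a new block at position $v$, and the old blocks of that bank are discarded. All its other gates are protected.

This computation has size $O(\delta^{-3})$. It can be clocked with width and depth at most $\delta^{-4}$. Pad the slot to a multiple of the round length, at most $\delta^{-5}$. Each block then lives for at most $\delta^{-10}$ layers, and every slot ends at the end of a round. The workstations contribute at most one gate per block to each layer. By Lemma V.2, the resulting noisy circuit has width at most

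$$JP\big(k+\sigma(w'+1)\big).$$

*(Reliability.)* For one generation of one bank, call position $v$ *unlucky* if its block's event in Definition V.3 fails, or if a protected gate of the workstation that created the block is faulty. These events involve disjoint sets of gates for different $v$. They are therefore independent, and each has probability at most $2\delta^5$.

Fix $\delta$ and $d$, and run $d$ slots. As $J\to\infty$, with probability tending to one, every generation of every bank has at most $\delta^2J/4$ unlucky positions. A block can be decoded incorrectly only if its position is unlucky or was threatened by the preceding generation. By induction, each generation has at most $\delta^2J/2$ incorrect blocks. All $P$ codewords can thus be recovered from the last layer.

Take the codewords independent and uniform. Fano's inequality shows that the last layer carries at least $(1-o(1))(1-64\delta)JPk$ bits about the input. By data processing, so does layer $d$. Delete all later layers and let $J\to\infty$. This gives

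$$C_d(K,\delta)\ge\frac{(1-64\delta)k}{k+\sigma(w'+1)}\ge1-64\delta-\frac{\sigma(w'+1)}k.\qquad∎$$
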